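# A Network Dichotomy for Performative Prediction Games with Squared Loss and Utility-Maximizing Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the multiplex networks on which a performative stable equilibrium (PSE) can be learned efficiently. Agents minimize a graph-regularized squared loss, and users maximize a linear utility minus an unknown strongly convex cost over a bounded set. The networks, cooperation strengths and sensitivities are arbitrary but fixed, while the model dimension $p$ grows. These fixed data define an explicit index $\tau$. If $\tau\le1$, retraining on averaged data finds a $\delta$-approximate PSE with $\mathrm{poly}(1/\delta)$ deployments and samples, independently of $p$. If $\tau>1$, no deterministic algorithm succeeds with $\mathrm{poly}(p,1/\delta)$ deployments. Outside a two-team class of networks, even randomized algorithms then need $e^{\Omega(p)}$ deployments at constant accuracy. For regular undirected layers with a common positive sensitivity and a common cooperation strength, the criterion is simple. If the adjacency matrices commute, the game is learnable at every sensitivity. If they do not, any positive amount of cooperation makes it exponentially hard above the contraction threshold.

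## 1. Introduction

Prediction models are often trained by several agents who exchange information and serve overlapping groups of users. When deployed models change the data (Perdomo et al., 2020), these agents are coupled in two ways. Wang, Yau & Wai (2023) described this as a multi-agent performative prediction (Multi-PP) game on a multiplex network. An *agent network* records who cooperates with whom, and a *population network* records whose models each population reacts to. They gave conditions for retraining to reach a PSE, and observed that cooperation can destabilize retraining on some topologies.

Their guarantees require weak feedback. For arbitrary distribution maps this is unavoidable, since even one agent can need exponentially many queries just above the contraction threshold (Anagnostides et al., 2026). However, the populations that motivate the theory maximize utility, so their mean response is the gradient of a convex function. A single agent with squared loss can stabilize such a population at any sensitivity. Any obstacle must therefore come from the networks. We ask: *Which networks keep the game learnable under strong feedback? On the others, does only retraining fail, or does every algorithm?*

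We answer both questions for squared loss and bounded, strongly convex user costs, with the networks fixed and the dimension growing.

- **A complete dichotomy.** We attach an index $\tau$ to every multiplex network, allowing directed edges and sensitivities of either sign. A deterministic learner who observes the induced distributions can find an approximate PSE with polynomially many deployments if and only if $\tau\le1$.
- **Three sources of tractability.** The condition $\tau\le1$ says that every strongly connected part of the game has a potential, is monotone, or is a min-max problem that is concave on one side. These classical structures are thus necessary as well as sufficient.
- **Hardness created by the two layers together.** With sensitivities of one sign, either undirected layer alone is learnable at every sensitivity. Their combination can be exponentially hard, even when both are five-cycles and cooperation is arbitrarily weak.

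**Related Works:** Multi-agent performative prediction was also studied by Narang et al. (2023), Li et al. (2022) and Piliouras & Yu (2023). Mahrous & Di Pietro (2026) give a spectral contraction condition for general strongly convex losses. Their lower bound concerns a rank-one family, local-information learners and a limited horizon. Ours applies to every network with $\tau>1$ and to centralized learners. The fixed-point reductions of Anagnostides et al. (2026) use general response maps, which need not come from utility maximization. Farina & Perdomo (2026) stabilize *mixtures* of models without sensitivity assumptions. We seek one model per agent.

In network games, rescaled symmetry and monotonicity are standard sufficient conditions (Rosen, 1965; Bramoullé et al., 2014; Parise & Ozdaglar, 2019). Our upper bound adapts the Lyapunov functions of Hofbauer & Sandholm (2007) and the nested approach to nonconvex-concave problems (Nouiehed et al., 2019). The main new step is the converse for every fixed interaction matrix, in the spirit of Schaefer (1978). One case of it uses the min-max lower bound of Bernasconi et al. (2026).

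## 2. Problem Setup

There are $n$ agents with models $\theta_i\in\mathbb R^p$. The agent network has a row-stochastic adjacency matrix $A$, and the population network has a nonnegative adjacency matrix $P$. Matrices act blockwise on stacked vectors, and all norms are Euclidean. As in Wang et al. (2023, Section 4.1), agent $i$ has the sampled risk

$$f_i(\theta;Z_i)=\tfrac12\|\theta_i-Z_i\|^2+\tfrac{\rho_i}{2}\sum_jA_{ij}\|\theta_i-\theta_j\|^2,\qquad \rho_i\ge0. \tag{1}$$

Population $i$ has a sensitivity $\bar\varepsilon_i\in\mathbb R$. A user's type $\omega$ is drawn from a fixed distribution, and the user generates the sample

$$Z_i=\arg\max_Z\{\langle u_i,Z\rangle-c_i(Z;\omega)\},\qquad u_i=\bar\varepsilon_i\sum_jP_{ij}\theta_j. \tag{2}$$

**Assumption 2.1.** Every cost $c_i(\cdot;\omega)$ is proper, closed and 1-strongly convex, and equals $+\infty$ outside the unit ball.

**Example 2.2.** The cost $\frac12\|Z-\bar Z\|^2$ on a closed convex subset of the ball gives the linear shift model of Wang et al., projected onto that subset. An entropic cost on the simplex gives logit choice among $p$ options. The agents then forecast market shares, and users follow the forecasts if $\bar\varepsilon_i>0$ or avoid them if $\bar\varepsilon_i<0$.

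Call a map a *response* if it is bounded, 1-Lipschitz and the gradient of a convex function. The mean maps $g_i(u_i)=\mathbb E[Z_i]$ allowed by Assumption 2.1 are exactly the responses bounded by one (Appendix A).

**Definition 2.3.** A profile $\theta$ is a *$\delta$-PSE* if the vector of expected gradients $[\mathbb E\nabla_{\theta_i}f_i(\theta;Z_i)]_{i=1}^n$, with $Z_i$ induced by $\theta$, has norm at most $\delta$.

Define

$$R=\big(I+\mathrm{Diag}(\rho)(I-A)\big)^{-1},\qquad K=\mathrm{Diag}(\bar\varepsilon)\,P\,R. \tag{3}$$

The matrix $R$ is row stochastic. If the agents train on fixed data with means $z$, their equilibrium is $\theta=Rz$, which they can compute without deploying anything. In the variable $z=R^{-1}\theta$, Definition 2.3 reads

$$\|z-g(Kz)\|\le\delta,\qquad g=(g_1,\dots,g_n). \tag{4}$$

We call such a $z$ a *$\delta$-solution*. An exact solution exists by Brouwer's theorem.

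A learner knows $A,P,\rho,\bar\varepsilon$ but not the costs. In one *deployment* it publishes a profile $\theta$ and observes the resulting data. Our upper bound needs only samples. Our lower bounds hold even if each deployment reveals the distributions exactly.

## 3. Learnability of the Multi-PP Game

### 3.1. The Index of a Multiplex Network

For a square matrix $M$, let $\lambda(M)$ be the largest eigenvalue of $(M+M^\top)/2$, with $\lambda=-\infty$ for an empty matrix. Put

$$\lambda^*(M)=\inf\{\lambda(EME^{-1}):E\text{ positive diagonal}\}.$$

The *blocks* of $K$ are its principal submatrices on the strongly connected components of its nonzero entries. A block $N$ is *symmetrizable* if $DN$ is symmetric for some nonsingular diagonal $D$. Such a $D$ is unique up to a scalar. Its signs divide the agents of the block into two teams, one possibly empty, and

$$|D|^{1/2}N|D|^{-1/2}=\begin{pmatrix}S_+&B\\-B^\top&S_-\end{pmatrix},\qquad S_\pm=S_\pm^\top. \tag{5}$$

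**Definition 3.1.** The index of a block $N$ is

$$\tau(N)=\begin{cases}\min\{\lambda(S_+),\lambda(S_-)\},&N\text{ symmetrizable},\\ \lambda^*(N),&\text{otherwise}.\end{cases}$$

The index $\tau$ of the game is the largest index of a block of $K$.

A symmetrizable block with an empty team has a potential, and its index is $-\infty$. With two nonempty teams, the block is a min-max problem, and $\tau(N)\le1$ makes one team's objective concave. For a non-symmetrizable block, $\tau(N)\le1$ says that $I-N$ is monotone in a weighted inner product.

### 3.2. Learnable Networks

The basic procedure retrains on a weighted average of past data.

**Algorithm 1: Averaged Retraining**

1. **Input:** active agents $S$, step size $\gamma$, horizon $T$, shrinkage $\kappa\in(0,1]$.
2. Each $i\in S$ sets $z_i$ to a sample mean collected under $\theta=0$. The other agents keep their $z_i$, initially zero.
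3. **Repeat** $T$ times: deploy $\theta=\kappa Rz$. Each $i\in S$ collects a batch with mean $\hat g_i$ and sets $z_i\leftarrow(1-\gamma)z_i+\gamma\hat g_i$.

**Theorem 3.2.** *Consider the game (1)–(2) under Assumption 2.1, with $\tau\le1$ and $\delta\in(0,\frac12)$. A sequence of possibly nested runs of Algorithm 1 finds a $\delta$-PSE with probability at least $0.99$, using $\mathrm{poly}(1/\delta)$ deployments and samples.*

*If $\tau<1$, then $O(\delta^{-2}\log\frac1\delta)$ deployments suffice, with batches of the same order. All constants depend only on $K$. With exact means, the procedure is deterministic and always succeeds.*

The proof is in Appendix C. The schedule depends on $K$, and the choice of output compares residuals across agents. The equilibrium need not be unique.

### 3.3. Unlearnable Networks

**Theorem 3.3.** *Fix networks and parameters with $\tau>1$, and consider the games (1)–(2) satisfying Assumption 2.1.*

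*i) Suppose a non-symmetrizable block has index above one. There are $c,\delta_0>0$, depending only on $K$, such that the following holds for all large $p$. For every randomized learner making at most $e^{cp}$ deployments, there is a game on which it outputs a $\delta_0$-PSE with probability at most $e^{-cp}$.*

*ii) Suppose a symmetrizable block has index above one. There is a constant $C$ such that every deterministic learner that always outputs a $p^{-C}$-PSE needs $2^{p^{\Omega(1)}}$ deployments in the worst case.*

*Both statements hold even if the learner knows the costs of all populations but one.*

Grid search uses $O(1/\delta)^{np}$ deployments, so part (i) is tight up to the constant in the exponent.

The proof, in Appendix D, uses the other populations as linear circuit elements around the unknown one. Failure of monotonicity yields a circuit that amplifies some direction. Failure of symmetrizability yields a circuit that rotates some plane. The two circuits can occupy separate model coordinates, and together they let a gradient map encode a general smooth fixed-point problem.

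**Corollary 3.4.** *For fixed networks and parameters, a deterministic learner with exact observations can find a $\delta$-PSE of every game (1)–(2) satisfying Assumption 2.1 in $\mathrm{poly}(p,1/\delta)$ deployments if and only if $\tau\le1$.*

The proofs use only (4) and apply to every real matrix $K$. If $K$ has zero diagonal, the exact solutions are the Nash equilibria of the network game with payoffs $\langle z_i,\sum_jK_{ij}z_j\rangle-c_i(z_i)$. The same dichotomy therefore holds for the best-response query complexity of these games, with costs as in Assumption 2.1.

## 4. Case Studies

We now evaluate the index on familiar networks. The proofs are in Appendix E.

### 4.1. Sensitivities of One Sign

**Proposition 4.1.** *Suppose that the $\bar\varepsilon_i$ are all positive or all negative.*

*i) If $P$ is symmetric and $\rho=0$, then $\tau=-\infty$.*

*ii) If $P=I$, all $\rho_i>0$, and $A$ is the row normalization of a symmetric matrix, then $\tau=-\infty$.*

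*iii) If all $\bar\varepsilon_i>0$, then $\tau$ is the largest Perron root of a non-symmetrizable block of $K$, or $-\infty$ if there is none.*

For common $\rho$ and $\bar\varepsilon>0$, the Perron root of $K$ is below one exactly when the stability condition (20) of Wang et al. (2023) holds. Indeed, both say that $(1+\rho)I-\rho A-\bar\varepsilon P$ is a nonsingular M-matrix. On irreducible non-symmetrizable networks, their boundary for retraining in the linear model is thus the boundary for all algorithms in the nonlinear model.

### 4.2. Regular Undirected Layers

**Proposition 4.2.** *Let $A$ and $P$ be symmetric, with $P\mathbf 1=d\mathbf 1$ and $d>0$. Let $\rho_i=\rho>0$ and $\bar\varepsilon_i=\bar\varepsilon$ for all $i$.*

*i) If $AP=PA$, then $\tau=-\infty$.*

*ii) If $AP\ne PA$ and $\bar\varepsilon>0$, then $\tau=\bar\varepsilon d$.*

*iii) If $AP\ne PA$, $\bar\varepsilon<0$, and the agent network is connected with second largest eigenvalue $\lambda_2(A)$, then*

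$$\liminf_{\rho\downarrow0}\tau\ge\bar\varepsilon\,\lambda_{\min}(P),\qquad \tau\le\frac{|\bar\varepsilon|d}{1+\rho(1-\lambda_2(A))}.$$

*In (ii) and (iii), Theorem 3.3(i) applies whenever $\tau>1$.*

**Effects of Alignment.** Let $P$ be the cycle $1,2,3,4,5$ with unit weights and self-loops, and let $A$ be the random walk on the same cycle. The game is learnable for every $\rho$ and $\bar\varepsilon$. Now exchange agents 1 and 2 in the agent network only. Then $(PA)_{13}=\frac12$ and $(PA)_{31}=1$, so the layers do not commute. For every $\rho>0$ and $\bar\varepsilon>\frac13$, learning needs exponentially many deployments. Neither layer's spectrum or degrees have changed.

**Effects of Cooperation.** In case (iii), suppose $\bar\varepsilon\lambda_{\min}(P)>1$. The game is learnable without cooperation, hard under all sufficiently weak cooperation, and learnable again under strong cooperation. The accuracy $\delta_0$ at which hardness appears depends on $\rho$.

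**Conclusions.** For squared loss and populations satisfying Assumption 2.1, one index decides learnability on every fixed multiplex network. Under strong feedback, symmetry of each layer is not enough, and their alignment matters. We have not treated general losses or the dependence of the constants on $n$. Hardness at constant accuracy in the two-team case also remains open.

## A. Responses and Normalizations

Under Assumption 2.1, the maximizer in (2) is $\nabla c_i^*(u_i;\omega)$, which is 1-Lipschitz and bounded by one. Its mean is the gradient of the convex function $\mathbb E[c_i^*(u;\omega)-c_i^*(0;\omega)]$. Conversely, if $\nabla\phi$ is a response bounded by one, the single cost $\phi^*$ satisfies Assumption 2.1 and generates the point mass at $\nabla\phi(u)$. Our hard games use such point masses, so a deployment reveals one value of each response.

We use two normalizations.

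**Scaling.** For positive diagonal $E$, substitute $z\to Ez$, $K\to EKE^{-1}$ and $g_i\to E_{ii}g_i(\cdot/E_{ii})$. This preserves responses and the form of the averaging iteration, and multiplies the residual by $E$. At the cost of constant factors, we may therefore conjugate $K$ by $E$ and allow any constant bound on the responses.

**Restriction.** Give the zero response to populations outside a block, or on unused model coordinates. These entries of a $\delta$-solution are then $O(\delta)$, and the remaining entries form an $O(\delta)$-solution of the smaller system. So it suffices to prove lower bounds for one block, in a dimension proportional to $p$.

We write $\Pi_r$ for projection onto the ball of radius $r$. It is a response.

## B. Auxiliary Lemmas

**Lemma B.1.** *Let $g$ be a response bounded by $B_0$. Let $H$ be $L$-Lipschitz with $\|H(0)\|\le L$ and $L\ge1$. Suppose that*

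$$z^{t+1}=(1-\gamma)z^t+\gamma\hat g^t,\qquad \hat g^t=g(H(z^t)+e^t)+s^t,$$

*where $\|z^0-g(0)\|,\|e^t\|,\|s^t\|\le\xi<\frac12$. Put $r(z)=z-g(H(z))$. With constants polynomial in $B_0$ and $L$:*

*a) If $H$ is a gradient and $\gamma=1/(2L)$, the index $t<\lceil\xi^{-2}\rceil$ minimizing $\|\hat g^t-z^t\|$ satisfies $\|r(z^t)\|=O(\xi)$.*

*b) Suppose $H(z)=Nz+h$, with $\lambda(N)\le1-\mu$ and $\mu\in(0,1]$, and let $\gamma=\mu/(1+L)^2$. Then $r$ has a unique zero $z^*$. After $O(\mu^{-2}\log\frac1\xi)$ steps, $\|r(z^t)\|=O(\xi/\mu)$ and $\|z^t-z^*\|=O(\xi/\mu^2)$.*

*Proof.* Write $g=\nabla\phi$ and $c=\phi^*$. Strong convexity of $c$ gives

$$\Gamma(z,u):=c(z)+\phi(u)-\langle z,u\rangle\ge\tfrac12\|z-g(u)\|^2. \tag{6}$$

For $z\in\operatorname{dom}c$ and $d=g(u)-z$, it also gives

$$c(z+\gamma d)\le c(z)+\gamma\langle u,d\rangle-\gamma\Gamma(z,u)-\tfrac{\gamma(1-\gamma)}2\|d\|^2. \tag{7}$$

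Let $\bar z^0=g(0)$ and $\bar z^{t+1}=(1-\gamma)\bar z^t+\gamma(\hat g^t-s^t)$. Then $\bar z^t\in\operatorname{dom}c$, $\|\bar z^t\|\le B_0$ and $\|z^t-\bar z^t\|\le\xi$. Moreover,

$$\bar z^{t+1}=\bar z^t+\gamma d^t,\qquad d^t=g(H(\bar z^t)+\bar e^t)-\bar z^t,\qquad \|\bar e^t\|\le(1+L)\xi.$$

a) Let $H=\nabla\Phi$ and $V=c-\Phi$. By (6), (7) and smoothness,

$$V(\bar z^{t+1})-V(\bar z^t)\le\gamma\langle\bar e^t,d^t\rangle-\tfrac\gamma4\|d^t\|^2\le2\gamma\|\bar e^t\|^2-\tfrac\gamma8\|d^t\|^2.$$

The point $\bar z^0$ minimizes $c$, and $\Phi$ has oscillation $O(1)$ on the ball of radius $B_0$. Summing gives $\min_t\|d^t\|=O(\xi)$. Both $\hat g^t-z^t$ and $-r(z^t)$ equal $d^t+O(\xi)$.

b) Drop the time index. Put $u=H(\bar z)$, $\Gamma=\Gamma(\bar z,u)$ and $d_0=g(u)-\bar z$, so that $\|d-d_0\|\le\|\bar e\|$. Convexity gives $\Gamma(\bar z,u+\bar e)\ge\Gamma+\langle d_0,\bar e\rangle$. Apply (7) at $u+\bar e$, use smoothness of $\phi$, and expand the bilinear term. The next value of $\Gamma$ satisfies

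$$\Gamma^+\le(1-\gamma)\Gamma+\gamma\|\bar e\|^2+\gamma\Big[\langle d_0,Nd\rangle-\tfrac12\|d\|^2+\tfrac{\gamma(1+L)^2}2\|d\|^2\Big].$$

At $d=d_0$ the bracket is at most $\frac{1-\mu}2\|d_0\|^2$. By Young's inequality, it is in general at most $(\frac12-\frac\mu4)\|d_0\|^2+O(\xi^2/\mu)$. By (6),

$$\Gamma^+\le(1-\gamma\mu/2)\Gamma+O(\gamma\xi^2/\mu).$$

Initially $\Gamma\le\frac12\|H(g(0))\|^2=O(1)$, which proves the residual bound.

A zero $z^*$ exists by Brouwer's theorem. For $w=g(H(z))$, cocoercivity of $g$ gives

$$\|w-z^*\|^2\le\langle N(z-z^*),w-z^*\rangle\le(1-\mu)\|w-z^*\|^2+L\|r(z)\|\|w-z^*\|.$$

Hence $\|z-z^*\|\le(1+L/\mu)\|r(z)\|$, which proves the remaining claims. ∎

The next lemma is a smooth form of the hidden-path constructions of Hirsch et al. (1989) and Rubinstein (2016); see also Benyamini & Sternfeld (1983). The random-chain argument is standard (Carmon et al., 2020). We give a proof because we need dimension-free bounds on two derivatives.

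**Lemma B.2.** *For large $m$, there is a distribution over smooth maps $f$ from $\mathbb R^m$ to its unit ball, with first and second derivatives bounded by an absolute constant, such that the following holds. An algorithm making at most $e^{cm}$ queries to $(f,Df)$ finds $u$ with $\|f(u)-u\|\le0.01$ with probability at most $e^{-cm}$. Here $c>0$ is absolute.*

*Proof.* **Construction.** Let $N=\lfloor e^{m/2000}\rfloor$, let $e_1,\dots,e_N$ be independent uniform unit vectors, and put $e_0=0$. We use the cap bound $\Pr(\langle v,e_k\rangle\ge s)\le e^{-ms^2/2}$ for fixed unit $v$. Except with probability $N^2e^{-m/800}$, all distinct pairs satisfy $|\langle e_k,e_l\rangle|\le1/20$. The final distribution is conditioned on this event.

Let $\sigma$ be smooth, equal to 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0\le\sigma'\le2$. Define a smooth 4-Lipschitz curve by

$$\pi(k+s)=(1-\sigma(s))e_k+\sigma(s)e_{k+1}\qquad(0\le s\le1),$$

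extended constantly outside $[0,N]$. For $t\in[1,N]$, some $e_k$ with $k\ge\lfloor t\rfloor$ has $\langle\pi(t),e_k\rangle\ge0.45$. Testing against this vector gives

$$\|\pi(t)-\alpha\pi(s)\|\ge0.4\qquad(1\le t\le N,\ s\le t-2,\ 0\le\alpha\le1). \tag{8}$$

Put $t_j=j/1000$ for $0\le j\le1000N$. Let $w_j(u)\in[0,1]$ be a fixed smooth radial bump centred at $\pi(t_j)$, equal to 1 within distance $0.05$ and 0 beyond distance $0.1$. Call $j$ *active* if $w_j(u)>0$. Set $S=\sum_jw_j$ and $\bar t=\sum_jt_jw_j/S$, and define

$$f(u)=\sigma(S-1)\,\pi\big(\bar t-4+8\sigma(S-2)\big),$$

with $f=0$ where $S\le1$. By (8), the parameters of all bumps meeting a small neighbourhood of $u$ differ by less than 2. There are thus boundedly many of them, and the derivative bounds follow.

**Approximate fixed points.** Suppose $\|f(u)-u\|\le0.01$. Every active $j$ then has $\|f(u)-\pi(t_j)\|\le0.11$.

If $f(u)$ is off the curve, then $1<S<2$ and $f(u)=\alpha\pi(\bar t-4)$ with $\bar t>4$. An active $j$ has $t_j\ge\bar t-2$, contradicting (8).

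So $f(u)$ lies on the curve. At least three bumps then equal one at $u$, and $f(u)=\pi(\min\{\bar t+4,N\})$. By (8), no active $j$ has $t_j\le N-2$. Consequently $\|u\|\le2$ and $\langle u,e_k\rangle>1/4$ for some $k\ge N-2$.

**Queries.** The *level* of $u$ is the largest $k$ with $\langle u,e_k\rangle>1/4$. It is zero if there is no such $k$ or if $\|u\|>2$. Near a point of level at most $k$, only bumps with $t_j<k+1$ contribute. The formula truncated to these bumps depends only on $e_1,\dots,e_{k+5}$.

Fix the algorithm's randomness and allow $T\le N/10$ queries. Consider a simulated run, with unconditioned vectors, in which query $s$ is answered by the formula truncated at $k=5(s-1)$. Treat the output as query $T+1$. Query $s$ depends only on $e_1,\dots,e_{5(s-1)}$, so its level exceeds $5(s-1)$ with probability at most $Ne^{-m/128}$.

If this never happens, the simulated and true runs agree, and the output has level at most $5T<N-2$. The total exceptional probability, including failure of near-orthogonality, is at most $2N^2e^{-m/800}=e^{-\Omega(m)}$. ∎

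For two teams we use the following result.

**Theorem B.3** (Bernasconi et al., 2026, Theorem 6.1). *Let $f:[0,1]^d\times[0,1]^d\to[-1,1]$, with $f$ and $\nabla f$ both 1-Lipschitz. For some $\epsilon=1/\mathrm{poly}(d)$, a deterministic algorithm needs $2^{d^{\Omega(1)}}$ queries to $(f,\nabla f)$ in the worst case to find $(x,y)$ such that*

$$\langle\nabla_xf(x,y),x'-x\rangle\ge-\epsilon,\qquad\langle\nabla_yf(x,y),y'-y\rangle\le\epsilon\qquad\text{for all }x',y'\in[0,1]^d.$$

**Lemma B.4.** *Let $\Sigma=\mathrm{Diag}(I_d,-I_d)$. Consider functions $\psi$ supported in the unit ball of $\mathbb R^{2d}$ whose gradients are $L_0$-Lipschitz, for a suitable absolute constant $L_0$. For some $\epsilon'=1/\mathrm{poly}(d)$, finding $u$ with $\|\Sigma u+\nabla\psi(u)\|\le\epsilon'$ deterministically requires $2^{d^{\Omega(1)}}$ gradient queries.*

*Proof.* Take $f$ as in Theorem B.3 and $\nu\in(0,\frac14)$. Let $X=[2\nu,1-2\nu]^d$, and let $\Pi$ project onto $X\times X$. Choose $s:\mathbb R\to[0,1]$ equal to the identity on $[\nu,1-\nu]$, with $|s'|\le1$ and $s'$ being $(1/\nu)$-Lipschitz. Apply it coordinatewise, and put

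$$\Psi(v)=\tfrac\nu4f(s(v))+\tfrac12\operatorname{dist}(v_+,X)^2-\tfrac12\operatorname{dist}(v_-,X)^2.$$

If $\|\nabla\Psi(v)\|\le\nu^2$, then $\|v-\Pi v\|<\nu/2$. Hence $s$ is the identity near $v$, and

$$\Sigma\nabla f(\Pi v)=-\tfrac4\nu(v-\Pi v)+O(\nu).$$

The vector $v-\Pi v$ is normal to $X\times X$ at $\Pi v$, and every point of the cube is within $O(\nu\sqrt d)$ of $X\times X$. So $\Pi v$ solves the problem of Theorem B.3 when $\nu$ is a small multiple of $\epsilon/\sqrt d$.

The function $\psi_0=\Psi-\frac12\langle v,\Sigma v\rangle$ has $|\psi_0(0)|\le1$, $\|\nabla\psi_0\|\le2\sqrt d$ and an $O(1)$-Lipschitz gradient. Multiply it by a standard radial cutoff equal to 1 for $\|v\|\le r$ and 0 for $\|v\|\ge2r$. For every $r\ge\sqrt d$, the product $\psi_1$ has an $O(1)$-Lipschitz gradient bounded by $C_1\sqrt d$, with $C_1$ absolute.

Take $r=(C_1+1)\sqrt d$. Then $\|\Sigma v+\nabla\psi_1(v)\|\le\nu^2$ forces $\|v\|<r$, where this vector equals $\nabla\Psi(v)$. Finally put $\psi(u)=\psi_1(2ru)/(2r)^2$ and $\epsilon'=\nu^2/(2r)$. A query to $\nabla\psi$ costs one query to $(f,\nabla f)$. ∎

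## C. Proof of Theorem 3.2

First, $\lambda^*(N)$ is attained for each block $N$. The diagonal of $ENE^{-1}$ is fixed, so an upper bound on $\lambda(ENE^{-1})$ bounds every entry of its symmetric part. This bounds $E_{ii}/E_{jj}$ whenever $N_{ij}\ne0$. Strong connectivity then bounds all ratios, and compactness applies.

Suppose $\tau\le1-\mu$ with $\mu\in(0,1]$, and take $\kappa=1$. Assume for now that every batch mean has error at most $\xi$. Process the blocks from upstream to downstream, freezing each when it is solved. Earlier blocks contribute a bounded constant $h$ to the current block's signal, and later blocks do not affect it. We use the scaling of Appendix A within each block.

**Non-symmetrizable blocks.** Scale so that $\lambda(N)\le1-\mu$ and apply Lemma B.1(b).

**Symmetrizable blocks.** Use the form (5), naming the teams so that $\lambda(S_-)\le1-\mu$. If the second team is empty, apply Lemma B.1(a). Otherwise the equations are

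$$x=g_+(S_+x+By+h_+),\qquad y=g_-(S_-y-B^\top x+h_-).$$

Write $g_-=\nabla c_-^*$. For fixed $x$, the second equation defines the unique maximizer $y(x)$ in

$$v(x)=\max_y\{\langle h_--B^\top x,y\rangle+\tfrac12\langle y,S_-y\rangle-c_-(y)\}.$$

The objective is $\mu$-strongly concave. Thus $y(\cdot)$ is $O(1/\mu)$-Lipschitz and $\nabla v(x)=-By(x)$. It follows that $H(x)=S_+x+By(x)+h_+$ is an $O(1/\mu)$-Lipschitz gradient.

Run Algorithm 1 on the first team. Before each of its deployments, run Algorithm 1 on the second team with $x$ frozen. By Lemma B.1(b), each inner run finds $y(x)$ to accuracy $O(\xi/\mu^2)$. Lemma B.1(a) applies to the outer run with this error level. Keep the selected $x$ together with its inner solution.

**Complexity.** Taking $\xi$ to be a small multiple of $\delta\mu^{C}$, for a constant $C$, gives (4) after $\mathrm{poly}(1/\delta,1/\mu)$ deployments. For fixed $\mu$ the count is $O(\delta^{-2}\log\frac1\delta)$.

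The mean of $b$ independent samples in the unit ball has expected error at most $b^{-1/2}$. By McDiarmid's inequality and a union bound, batches of size $O(\xi^{-2}\log(nT))$ suffice for all $T$ deployments with probability $0.99$.

**The boundary $\tau=1$.** Take $\kappa=1-\mu$ with $\mu=\delta/(2+2\sqrt n\|K\|)$, and solve the system for $\kappa K$ to accuracy $\delta/2$. Its index is $1-\mu$, and the same scalings apply. Since $\|z\|\le\sqrt n$, replacing $\kappa K$ by $K$ changes the residual by at most $\delta/2$. In all cases, output $\theta=Rz$. ∎

## D. Proof of Theorem 3.3

By Appendix A, we may assume that $K$ is a single block. Constants below do not depend on the model dimension.

### D.1. Gadgets

Choose a set $T$ of *terminals*, and let $U$ be its complement. Call $t\in(0,1]^U$ *stable for $K_{UU}$* if

$$W\big(\mathrm{Diag}(1/t)-K_{UU}\big)$$

has positive definite symmetric part for some positive diagonal $W$. A *gadget* is a family of symmetric $q\times q$ matrices $0\preceq C_j\preceq t_jI$, for $j\in U$, with $t$ stable. Put $C=\mathrm{Diag}(C_j)$ and let $K$ act blockwise on $(\mathbb R^q)^n$. The gadget's *transfer matrix* is

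$$M=K_{TT}+K_{TU}(I-CK_{UU})^{-1}CK_{UT}. \tag{9}$$

The inverse exists. Indeed, $v=CK_{UU}v$ implies $\|v_j\|^2/t_j\le\langle v_j,(K_{UU}v)_j\rangle$ for all $j$, and summing with weights $W_{jj}$ forces $v=0$. For a finite list of gadgets, define each $M_{ik}$, $i,k\in T$, as the direct sum of their corresponding submatrices.

**Lemma D.1.** *Let $M$ come from a finite list of gadgets. Let $Q_i$, $i\in T$, have orthonormal columns, and put $\hat M_{ik}=Q_i^\top M_{ik}Q_k$. Tensor all matrices with $I_m$, and let $h_i$ be responses bounded by a constant. Give each terminal the response $g_i(u)=Q_ih_i(Q_i^\top u)$.*

*There are responses for $U$, bounded by a constant and independent of $h$, such that for $\delta\le1$ every $\delta$-solution $z$ satisfies*

$$\|x-h(\hat Mx)\|=O(\delta),\qquad x_i=Q_i^\top z_i.$$

*Proof.* The responses for $U$ act separately on each gadget's coordinates, so consider one gadget. Give $j\in U$ the cost $\frac12\langle z,C_j^\dagger z\rangle$ on the range of $C_j$ intersected with a ball of radius $r$. This cost is $1/t_j$-strongly convex. Its response equals $C_ju$ whenever $\|C_ju\|\le r$.

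The vector $z_T$ is bounded by a constant. For a large constant $r$, the vector $z_U^*=(I-CK_{UU})^{-1}CK_{UT}z_T$ therefore solves the equations on $U$ exactly. Let $\Delta_j=g_j((Kz)_j)-z_j^*$, so that $z_U-z_U^*=\Delta+O(\delta)$. Cocoercivity gives

$$\|\Delta_j\|^2/t_j\le\langle\Delta_j,(K_{UU}\Delta)_j\rangle+O(\delta)\|\Delta_j\|.$$

Summing with weights $W_{jj}$ yields $\Delta=O(\delta)$. Hence $(Kz)_T=Mz_T+O(\delta)$. Also $z_i=Q_ix_i+O(\delta)$, because $g_i$ takes values in the range of $Q_i$. ∎

**Lemma D.2** (Amplification). *For any square matrix $K$ with $\lambda^*(K)>1$, there is a gadget with a single terminal and $\lambda(M)>1$.*

*Proof.* The vector $s\mathbf 1$ is stable for $K$ exactly when $\lambda^*(K)<1/s$. Start with a small $s$ and raise the coordinates, one at a time, to $1/\lambda^*(K)<1$. Let $t$ be the first unstable vector, and let $i$ be the coordinate just raised. Its restriction to $U=[n]\setminus\{i\}$ is stable for $K_{UU}$.

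We use the separation argument of Barker et al. (1978). Put $N=\mathrm{Diag}(1/t)-K$. The symmetric parts of the matrices $WN$ form a convex cone that misses the positive definite cone. Hence some nonzero $X\succeq0$ has $\operatorname{tr}(WNX)\le0$ for every positive diagonal $W$. Thus $(NX)_{jj}\le0$ for all $j$. Writing $X_{jk}=\langle v_j,v_k\rangle$ and $u_j=\sum_kK_{jk}v_k$, we obtain

$$\langle v_j,u_j\rangle\ge\|v_j\|^2/t_j\qquad\text{for all }j.$$

Stability on $U$ forces $v_i\ne0$. For $j\in U$, set $C_j=v_jv_j^\top/\langle v_j,u_j\rangle$, or $C_j=0$ if $v_j=0$. Then $0\preceq C_j\preceq t_jI$ and $C_ju_j=v_j$. Therefore $Mv_i=u_i$, and $\langle v_i,Mv_i\rangle>\|v_i\|^2$. ∎

**Lemma D.3** (Rotation). *If $K$ is a non-symmetrizable block, then for every single terminal $i$ there is a gadget with $M\ne M^\top$.*

*Proof.* The weight of a sequence $\pi=(j_0,\dots,j_k)$ is $w(\pi)=\prod_rK_{j_{r-1}j_r}$. Write $\bar\pi$ for its reversal. We first apply the argument of Kolmogorov's cycle criterion.

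Suppose $w(\pi)=w(\bar\pi)$ for every sequence from $i$ to $i$. For each $j$, choose sequences $\alpha_j$ from $i$ to $j$ and $\beta_j$ from $j$ to $i$ with nonzero weights. Their concatenation shows that

$$D_{jj}:=w(\alpha_j)/w(\bar\alpha_j)=w(\bar\beta_j)/w(\beta_j)$$

is well defined and nonzero. Concatenating $\alpha_j$, $(j,k)$ and $\beta_k$ gives $D_{jj}K_{jk}=D_{kk}K_{kj}$, a contradiction.

Splitting at returns to $i$, we therefore find $\pi=(i,j_1,\dots,j_k,i)$ with all $j_r\ne i$ and $w(\pi)\ne w(\bar\pi)$. For small symmetric $C_j$, expand (9) as

$$M=K_{ii}I+\sum_{s\ge1}\ \sum_{l_1,\dots,l_s\in U}w(i,l_1,\dots,l_s,i)\,C_{l_1}\cdots C_{l_s}.$$

Take $q=k+1$, with basis $e_0,\dots,e_k$. Evaluate the homogeneous part of degree $k$ at

$$C_j=\sum_{r:\,j_r=j}(e_{r-1}e_r^\top+e_re_{r-1}^\top).$$

There is only one way to move from $0$ to $k$ in $k$ unit steps. So the $(0,k)$ entry is $w(\pi)$, and the $(k,0)$ entry is $w(\bar\pi)$. Thus $M-M^\top$ is a nonzero analytic function of the symmetric tuple $(C_j)$ near zero. It cannot vanish on the open set of small positive definite tuples, all of which are gadgets. ∎

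### D.2. Proving Part (i)

**Reduction to one population.** Take a terminal and a transfer matrix $M_1$ from Lemma D.2, and take $M_2$ from Lemma D.3 for the same terminal. Choose a real unit vector $v$ with $v^\top M_1v>1$ and a complex unit vector $v'$ with $v'^*M_2v'\notin\mathbb R$. For small $s>0$, the vector $\zeta=(\sqrt{1-s}\,v,\sqrt s\,v')$ satisfies

$$\zeta^*(M_1\oplus M_2)\zeta=a+\mathrm ib,\qquad a>1,\quad b\ne0.$$

Use two copies of this list of gadgets. Let $Q$ have the orthonormal columns $(\operatorname{Re}\zeta,-\operatorname{Im}\zeta)$ and $(\operatorname{Im}\zeta,\operatorname{Re}\zeta)$. Then $\hat M=\begin{pmatrix}a&b\\-b&a\end{pmatrix}$. By Lemma D.1, it suffices to prove hardness, for a single response $h$ on $\mathbb R^{2m}$, of

$$(x,y)=h(u,w),\qquad u=ax+by,\quad w=-bx+ay. \tag{10}$$

**The response.** Put $a'=a/(a^2+b^2)$ and $b'=b/(a^2+b^2)$. For $\beta\in(0,a')$, set

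$$\ell=-\frac{b'}{a'-\beta}\ne0,\qquad \kappa=a'-b'\ell>\beta.$$

As $\beta\to0$, we have $\kappa\to1/a$. Fix $\beta$ so that $\kappa<1$. With $v=w-\ell u$, inverting the linear map in (10) gives

$$x=\kappa u-b'v,\qquad y=\beta w+(a'-\beta)v. \tag{11}$$

Note that $a\beta<1$, and put $r=3+(4|b|+1)/(1-a\beta)$. Let $\Xi$ be a product of smooth radial cutoffs. It equals 1 on $\{\|u\|\le3,\|w\|\le r-2\}$ and vanishes outside $\{\|u\|\le3.5,\|w\|\le r-1\}$. Take $f$ from Lemma B.2, put $F(u)=f(u)-u$, and define

$$\psi=-\frac{\Xi}{2\ell}\langle w-\ell u,F(u)\rangle,\qquad h(u,w)=\Big(\tfrac\kappa2(\Pi_2u+\Pi_4u),\ \beta\Pi_rw\Big)+\eta\nabla\psi.$$

Pairing a vector field with a difference of variables follows Daskalakis et al. (2021). The first term of $h$ is the $\kappa$-Lipschitz gradient of a convex function. That function is $\min\{\kappa/2,\beta\}$-strongly convex on a neighbourhood of the support of $\psi$. The first two derivatives of $\psi$ are bounded independently of $m$. Hence $h$ is a response for a small constant $\eta>0$.

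**Decoding.** Consider a solution of (10) with residual at most $\eta^2$. For small $\eta$, we have $\|x\|\le4$ and $\|y\|\le\beta\|w\|+O(\eta)$. Since $w=-bx+ay$, this gives $\|w\|\le r-3$. By (11),

$$(a'-\beta)v=\eta\nabla_w\psi+O(\eta^2), \tag{12}$$

$$\tfrac\kappa2(u-\Pi_2u)+\tfrac\kappa2(u-\Pi_4u)=b'v+\eta\nabla_u\psi+O(\eta^2). \tag{13}$$

Equation (12) gives $v=O(\eta)$. Both terms on the left of (13) are nonnegative multiples of $u$, so $\|u\|\le2+O(\eta)$. Thus $\Xi=1$ near $(u,w)$, and

$$\nabla_w\psi=-F(u)/(2\ell),\qquad\nabla_u\psi=F(u)/2+O(\eta).$$

Now (12) gives $b'v=\eta F(u)/2+O(\eta^2)$, and (13) becomes

$$\tfrac\kappa2(u-\Pi_2u)=\eta F(u)+O(\eta^2).$$

If $\|u\|>2$, pair this equation with $u/\|u\|$. The left side is positive and the right side is at most $-\eta+O(\eta^2)$, a contradiction. So $\|u\|\le2$, and $\|F(u)\|=O(\eta)\le0.01$ for small $\eta$.

Each deployment is simulated by one query to $(f,Df)$, and $m$ is proportional to $p$. Lemma B.2 proves part (i), with $\delta_0$ a small multiple of $\eta^2$. ∎

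### D.3. Proving Part (ii)

**Reduction to two populations.** Put $K$ in the form (5), with $\lambda(S_\pm)>1$. Symmetric matrices satisfy $\lambda^*=\lambda$. So Lemma D.2, applied to $S_+$ and $S_-$, gives terminals $i$ and $k$ in opposite teams. Take $T=\{i,k\}$.

Extend each of the two gadgets by $C_j=0$ on the other team. Choosing those $t_j$ small preserves stability. The first gadget has $\lambda(M_{ii})>1$, and the second has $\lambda(M_{kk})>1$.

For a third gadget, take $q=1$ and a shortest sequence from $i$ to $k$ with nonzero weight. Put $C_j=s$ on its interior and zero elsewhere. This sequence alone supplies the lowest-order term of $M_{ik}$, so $M_{ik}\ne0$ for small $s>0$.

The diagonal matrix $J$ of team signs satisfies $K^\top=JKJ$, and its restriction to $U$ commutes with $C$. Transposing (9) therefore gives $M_{ki}=-M_{ik}^\top$ for every gadget.

Combine the three gadgets. The unit vectors with $Q_i^\top M_{ii}Q_i>1$ and $Q_k^\top M_{kk}Q_k>1$ form a nonempty open set of pairs. The nonzero bilinear form $Q_i^\top M_{ik}Q_k$ cannot vanish on this set. By Lemma D.1, it suffices to treat

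$$x=h_1(u),\quad y=h_2(w),\qquad u=a_1x+by,\quad w=-bx+a_2y, \tag{14}$$

where $a_1,a_2>1$ and $b\ne0$.

**The responses.** Take $\psi$ from Lemma B.4, and split each vector into $+$ and $-$ halves. Put

$$\bar a=a_1+\frac{b^2}{a_2-1},\quad \vartheta=\frac{1-a_1/\bar a}2,\quad r=\frac3\vartheta,\quad\kappa_+=\frac1{a_1}-\eta,\quad\kappa_-=\frac1{\bar a}+\eta,$$

$$h_1(u)=(\kappa_+\Pi_ru_+,\ \kappa_-\Pi_ru_-)-\eta\nabla\psi(u),\qquad h_2(w)=(0,\ \Pi_{2/|b|}w_-).$$

As $\eta\to0$, both $\kappa_\pm$ stay away from 0 and 1, and $\Pi_r$ is the identity near the support of $\psi$. So both maps are responses for a small constant $\eta$. We also require $1-a_1\kappa_-\ge\vartheta$.

**Decoding.** Consider a solution of (14) with residual at most $\delta$, where $\delta/\eta$ is sufficiently small. Since $y_+=O(\delta)$,

$$u_+/a_1-\kappa_+\Pi_ru_++\eta\nabla_+\psi(u)=O(\delta).$$

If $\|u_+\|>1$, then $\nabla\psi(u)=0$ and the left side has norm above $\eta$, which is impossible. Hence $u_++\nabla_+\psi(u)=O(\delta/\eta)$.

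Let $\hat y=\Pi_{2/|b|}w_-$ and $o=w_--\hat y$. The vector $o$ is a nonnegative multiple of $\hat y$. From $b\hat y=u_--a_1x_-+O(\delta)$, we get $\vartheta\|u_-\|\le2+O(\eta)$, so $\Pi_ru_-=u_-$. Substituting the equation for $x_-$ gives

$$b\hat y=(1-a_1\kappa_-)u_-+a_1\eta\nabla_-\psi(u)+O(\delta), \tag{15}$$

$$\frac{b}{a_2-1}\,o=u_--\bar ax_-+O(\delta)=\bar a\eta\big(-u_-+\nabla_-\psi(u)\big)+O(\delta). \tag{16}$$

If $o\ne0$, then $\|b\hat y\|=2$. By (15), $\|u_-\|>1$, so $\nabla\psi(u)=0$. Equations (15) and (16) then give $\langle\hat y,o\rangle<0$, a contradiction. So $o=0$, and (16) yields $-u_-+\nabla_-\psi(u)=O(\delta/\eta)$.

Thus $\|\Sigma u+\nabla\psi(u)\|=O(\delta/\eta)$. Each deployment costs one query to $\nabla\psi$, only $h_1$ depends on $\psi$, and $d$ is proportional to $p$. Lemma B.4 completes the proof. ∎

## E. Proofs for Section 4

### E.1. Proof of Proposition 4.1

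i) The matrix $D=\mathrm{Diag}(1/\bar\varepsilon)$ has one sign, and $DK=P$ is symmetric. Every block therefore has an empty team.

ii) Write $A=\Delta^{-1}W$, with $W$ symmetric and $\Delta$ positive diagonal. For $D_0=\Delta\,\mathrm{Diag}(1/\rho)$, the matrix $D_0R^{-1}=D_0+\Delta-W$ is symmetric. Hence so is $D_0R$. Take $D=D_0\,\mathrm{Diag}(1/\bar\varepsilon)$.

iii) Here $K\ge0$, so a symmetrizer of any block has one sign. Let $N$ be a non-symmetrizable block, with positive left and right Perron vectors $l$ and $r$. Always $\lambda^*(N)$ is at least the real part of each eigenvalue. For $E=\mathrm{Diag}(\sqrt{l_i/r_i})$, the positive vector $(\sqrt{l_ir_i})_i$ is a Perron vector of both $ENE^{-1}$ and its transpose. So $\lambda(ENE^{-1})$ equals the Perron root. ∎

### E.2. Proof of Proposition 4.2

The matrix $R$ is symmetric, so $PR$ is symmetric exactly when $AP=PA$. This proves (i).

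The matrix $PR/d$ is doubly stochastic, hence a direct sum of irreducible doubly stochastic blocks. If $DN$ is symmetric for such a block, then $N^\top D\mathbf 1=D\mathbf 1$, so $D$ is scalar by Perron–Frobenius. A block is thus symmetrizable only if it is symmetric. If $AP\ne PA$, some block is not symmetric, and Proposition 4.1(iii) gives (ii).

In (iii), $R$ is entrywise positive, so $K$ is one non-symmetrizable block. Its index lies between the largest real part of its eigenvalues and $\lambda(K)$. Since $K\to\bar\varepsilon P$ as $\rho\downarrow0$, the first inequality follows.

The matrix $K$ preserves the span of $\mathbf 1$, where it is negative, and also preserves $\mathbf 1^\perp$. On $\mathbf 1^\perp$ its norm is at most $|\bar\varepsilon|d/(1+\rho(1-\lambda_2(A)))$. This proves the second inequality. ∎
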